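# Filtering Online: Incremental Minimum Spanning Forests with Random Weights in Inverse-Ackermann Expected Amortized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *Filter-Stitch*, a comparison based algorithm that maintains a minimum spanning forest under edge insertions and reports each change before the next edge arrives. For an arbitrary sequence of $m$ insertions on $n$ vertices that is fixed in advance, and for *random edge weights*, it needs expected time $\mathcal O(n+m\,\alpha(n))$ and space $\mathcal O(n)$. The best previous bound for general sequences was $\mathcal O(\log n)$ per insertion, which is optimal for arbitrary weights in the comparison model. More generally, if the weights are independent and have densities at most $\phi$ on $[0,1]$, the expected time is $\mathcal O(n+m(\alpha(n)+\log\phi))$. For $3\le\phi\le n$ the term $\log\phi$ is necessary for comparison based algorithms. The assumption that the sequence is fixed in advance is necessary as well.

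## 1 Introduction

A minimum spanning forest (MSF) connects the components of a weighted graph at least possible cost. Kruskal's algorithm finds it by sorting the edges, and much of the later work shows that sorting can be avoided. The *Filter-Kruskal* algorithm of Osipov, Sanders and Singler [11] does so in a particularly simple way. It discards an edge as soon as its ends are connected by edges lighter than some pivot. On an arbitrary graph with random edge weights¹ they obtain expected time $\mathcal O(m+n\log n\log\frac mn)$. With more involved methods, linear time is possible for all weights, with randomization [9] and without [10].

All these algorithms need the whole graph at once. In the *incremental* problem the edges arrive one at a time. Whenever a new edge closes a cycle, we must immediately name the edge that is dropped. Link-cut trees [12] and simpler recent structures [5, 4] do this in amortized time $\mathcal O(\log n)$. Here the sorting barrier is real: suitable insertions make the dropped edges appear in sorted order [4].

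We show that the barrier disappears in the model of [11]. For every insertion sequence that is fixed in advance, random weights allow expected amortized time $\mathcal O(\alpha(n))$, where $\alpha$ is the inverse Ackermann function. Thus maintaining the MSF is asymptotically as fast as maintaining the connected components with union-find. To our knowledge, this is the first sublogarithmic bound for general insertion sequences with random weights.

Little randomness is needed. Suppose that an adversary also picks a value in $[0,1-\sigma]$ for each edge, and that independent uniform noise from $[0,\sigma]$ is added. The same algorithm, without knowing $\sigma$, then takes expected amortized time $\mathcal O(\alpha(n)+\log\frac1\sigma)$. This is $o(\log n)$ whenever $\sigma=n^{-o(1)}$.

The algorithm (Section 3) starts from a known procedure that climbs a shallow tree in $\mathcal O(\log n)$ steps. We interrupt the climb with filter tests in the style of Filter-Kruskal. The higher we get, the fewer vertices remain, and the more pivots we can afford.

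The main difficulty is to show that the climb can usually stop early. This requires that the dropped edge rarely separates two large groups of vertices. We prove this for all insertion sequences with an argument from percolation theory (Lemmas 3.4 and 3.5). Section 4 gives the lower bounds.

**More Related Work.** The climbing procedure is not new. It is a form of the *stitch* operation of Ding, Gu and Sun [5], and a similar operation underlies triplet merge trees [13]. Balancing such trees by random vertex priorities is, as far as we know, folklore. Khanna, Putterman and Song [10] certify redundant edges in the static problem by passing to a small set of *portal* vertices (see the account in [16]), and we borrow their term. Alberts and Henzinger [2] study dynamic MSFs when the updated edges are random rather than the weights. Their bounds are at least logarithmic per update.

Bounded densities are a standard model of smoothed analysis, and Lemma 3.6 is an isolation argument in the style of [3]. Comparing different explorations of percolation clusters goes back to Aizenman, Kesten and Newman [1]; see also Hutchcroft [8]. Their estimates concern a fixed graph. We need a bound on a sum over all stages of a graph that an adversary builds edge by edge.

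¹ As in [11], this means that arbitrary distinct values are assigned to the edges in uniformly random order.

## 2 Preliminaries

Edges $e_1,\dots,e_m$ are inserted into an initially empty graph on $n$ vertices. Parallel edges are allowed and loops are not. Weights $w(e)$ are distinct. Let $G_i$ be the graph after $i$ insertions, let $F_i$ be its MSF, and put $N=m+n$.

If $e_i$ closes a cycle in $F_{i-1}$, the heaviest edge $g_i$ of that cycle is the *victim* of insertion $i$, and $F_i=F_{i-1}+e_i-g_i$. Possibly $g_i=e_i$. The *margin* of the insertion is $w(g_i)$ minus the second largest weight on the cycle. An online algorithm must report the victim, or that there is none, before it sees $e_{i+1}$.

Weights are *$\phi$-smooth* if they are independent and each has a density on $[0,1]$ bounded by $\phi\ge1$. The densities may differ from edge to edge. A comparison based algorithm sees only the order of the weights, so it cannot tell the random weights of [11] from independent uniform ones. These are therefore covered by $\phi=1$. So are independent draws from any one distribution, with ties broken at random.

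Two vertices are *$t$-connected* if a path of edges of weight strictly less than $t$ joins them. The classes of this relation are the *$t$-components*. An edge *touches* a vertex set $A$ if it has an end in $A$. The *volume* $\operatorname{vol}(A)$ is the number of edges that touch $A$, whatever their weight.

We assume that a weight comparison and a random integer cost constant time. Logarithms are binary. We use two standard facts.

- With union by rank and path compression, $f$ union-find operations on $s\le n$ elements take time $\mathcal O((f+s)\alpha(n))$ [14].
- Let $Z$ be the final value of a martingale that starts at $0$ and has at most $s$ steps, each confined, given the past, to an interval of length one. Then $\mathbb P[Z\ge x]\le e^{-2x^2/s}$ for $x>0$, and likewise for $-Z$ (the Azuma–Hoeffding inequality [7]).

## 3 The Algorithm

We number the vertices $1,\dots,n$ in uniformly random order and compare vertices by their numbers. The algorithm keeps a rooted forest $T$ on the vertices. A non-root $x$ has a parent $p(x)<x$ and a *label* $\ell(x)$, which is an edge of the current MSF. We regard $\{x,p(x)\}$ as an edge of $T$ of weight $w(\ell(x))$. The edge $\ell(x)$ itself need not touch $x$. Initially all vertices are roots.

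Let $P_k=\{1,\dots,\lfloor n/2^k\rfloor\}$ be the set of *$k$-portals*. Put $a=16\alpha(n)$, where $\alpha(n)\ge1$. The *levels* are the numbers $k=a,2a,4a,\dots$ with $P_k\ne\emptyset$.

Level $k$ has $2^{k/2}$ *slots*, so there are at most $n$ slots in all. A slot is empty or holds the weight $\theta$ of an inserted edge, called a *pivot*. For each of its pivots $\theta$, level $k$ keeps a union-find structure $U_{k,\theta}$ that partitions $P_k$ by $\theta$-connectivity. The pivots of each level are stored in a balanced search tree.

```
Procedure insert(e = {u,v})
  c := e;  k := a
  loop
    if u = v then return c
    if u < v then swap u and v
    while u ∈ P_k do                              // checkpoint k
      if filter(k, c) then return c
      foreach pivot θ > w(c) of level k, in increasing order, do
        if u, v are in the same set of U_{k,θ} then leave this foreach
        join the sets of u and v in U_{k,θ}
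      k := 2k
    if u is a root then
      p(u) := v;  ℓ(u) := c;  return "no victim"
    u' := p(u)
    if w(ℓ(u)) > w(c) then
      p(u) := v;  exchange ℓ(u) and c
    u := u'

Function filter(k, c = {y,z})
  if level k has no pivot ≤ w(c) then return false
  θ := the largest such pivot
  for x := y and for x := z do
    while x ∉ P_k, x is not a root, and w(ℓ(x)) < θ do x := p(x)
      (return false if this takes more than 2k steps)
  let y', z' be the two vertices reached
  return y' = z' or (y', z' ∈ P_k and they are in the same set of U_{k,θ})
```

*Figure 1: Filter-Stitch. Without the checkpoints, this is the known stitch procedure.*

Figure 1 gives the insertion procedure. It walks up from both ends of the new edge and carries the heaviest edge $c$ seen so far. At each checkpoint it tries to prove that $c$ is the victim.

After insertion $i$ we draw $r$ uniformly from $\{1,\dots,n+i\}$. If there is a slot with index $r$, we overwrite it with $\theta=w(e_i)$. We then build its structure $U_{k,\theta}$ by joining $x$ and $p(x)$ for all non-roots $x\in P_k$ with $w(\ell(x))<\theta$.

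This is reservoir sampling [15] on a stream that begins with $n$ dummy items, which stand for empty slots. So the slots of level $k$ always hold a uniformly random $2^{k/2}$-subset of the dummies and the edges inserted so far. This subset is independent of the weights.

The space needed is $\mathcal O(n+\sum_k 2^{k/2}|P_k|)=\mathcal O(n)$ words. Neither $m$ nor $\phi$ has to be known.

**3.1 Correctness.** Let $T_i$ denote $T$ after insertion $i$. We use one simple fact repeatedly. A path in $T$ between two $k$-portals runs through their ancestors, and hence stays inside $P_k$.

LEMMA 3.1. *Every insertion returns its victim, or correctly reports that there is none. Afterwards the following hold.*

(a) *$T_i$ and $G_i$ have the same $t$-components for every $t$, and the labels are the edges of $F_i$.*

(b) *Each $U_{k,\theta}$ is the partition of $P_k$ by $\theta$-connectivity in $G_i$.*

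(c) *$T_i$ is the forest that we would get without checkpoints.*

*Proof.* We use induction on $i$ and first ignore the checkpoints. Let $T^+$ be $T$ with an additional edge $\{u,v\}$ of weight $w(c)$. At the start, $T^+$ has the same $t$-components as $G_i$ for every $t$.

An iteration changes the two edges $\{u,u'\}$ and $\{u,v\}$ of $T^+$. In both branches the lighter of them stays, and the heavier is replaced by an edge $\{u',v\}$ of the same weight. This preserves all $t$-components. Also, the labels together with $c$ always form the set $F_{i-1}+e_i$.

At the end, the additional edge is a loop or becomes part of $T$. So $T_i$ has the $t$-components of $G_i$. In a forest, the number of edges lighter than $t$ is $n$ minus the number of $t$-components. Hence $T_i$ and $F_i$ have the same weights. This proves (a) and shows that the return value is correct.

Now consider checkpoint $k$. No pointer of a $k$-portal has been changed yet. Thus $U_{k,\theta}$ still describes $\theta$-connectivity among the portals in the current $T$.

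If a climb in `filter` stops outside $P_k$ without being cut off, it stops at the smallest vertex of its $\theta$-component, and this component contains no portal. Consequently, unless a climb is cut off, `filter` returns true exactly if the ends of $c$ are $\theta$-connected in $T$. Since $\theta\le w(c)$, this is the same as being $\theta$-connected in $T^+$, and so in $G_i$.

In that case $c$ is the heaviest edge on a cycle of $G_i$, so it is the victim. Any further change to $T$ would replace $c$ by a strictly heavier edge, and the procedure without checkpoints ends by returning the victim. So there would be no further change. This proves (c).

If the insertion does not get past checkpoint $k$, the pointers of the $k$-portals are unchanged, and (b) still holds on level $k$. Otherwise, the edge $\{u,v\}$ of $T^+$ must be added to the partitions with $\theta>w(c)$. The `foreach` loop does this. It may stop early because these partitions get coarser as $\theta$ grows. The structures for new pivots are correct by (a). ∎

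**3.2 Analysis for Random Edge Weights.** We first reduce the analysis to counting failed filter tests. The next two lemmas hold for arbitrary weights that are fixed in advance.

LEMMA 3.2. *Fix $i$, a vertex $y$ and an integer $k\ge0$. Let $X$ be the number of vertices outside $P_k$ on the path from $y$ to its root in $T_i$. Then $\mathbb E[2^X]\le2^k$, where the expectation is over the numbering.*

*Proof.* By Lemma 3.1(c) we may ignore the checkpoints. Hand out the numbers in the order $n,n-1,\dots,1$, and suppose that the numbers greater than $x$ have been assigned.

We claim that this determines the parent and the label of every numbered vertex at all times. As long as one of $u,v$ is numbered, we know which of them is larger, and by induction we can carry out the iteration. Once both are unnumbered, the rest of the insertion changes only pointers of unnumbered vertices. This proves the claim.

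In particular, the first unnumbered vertex on the path from $y$, if there is one, is determined. It receives the number $x$ with probability $1/x$. With $j=|P_k|$ we get
$$\mathbb E[2^X]\le\prod_{x=j+1}^n\Bigl(1+\frac1x\Bigr)=\frac{n+1}{j+1}\le2^k.\qquad\blacksquare$$

An insertion *passes* checkpoint $k$ if it reaches it and `filter` returns false. Let $Q_k$ be the number of insertions that do so.

LEMMA 3.3. *The expected running time is $\mathcal O(n+ma+\sum_k k\,\mathbb E[Q_k])$, where $k$ ranges over the levels.*

*Proof.* Initialization takes time $\mathcal O(n)$. The iterations of insertion $i$ process distinct vertices on the two root paths of the ends of $e_i$ in $T_{i-1}$. By Lemma 3.2 and Jensen's inequality, the expected number of iterations before the first checkpoint is $\mathcal O(a)$.

Suppose that checkpoint $k$ is passed. Up to the next checkpoint or the end of the insertion, only vertices outside $P_{2k}$ are processed. If a root path contains $X$ of them, then $X\le3k+2^{X-3k}$. By Lemma 3.2 the second term has expectation at most $2^{-k}$. These iterations therefore cost $\mathcal O(k\,\mathbb E[Q_k]+m2^{-k})$ in total.

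Apart from joins, a checkpoint $k$ needs two searches among the pivots, $\mathcal O(k)$ climbing steps, and $\mathcal O(1)$ finds. As $\alpha(n)\le k$, its amortized cost is $\mathcal O(k)$. The first checkpoint is covered by the term $ma$. Checkpoint $2k$ is charged to the passage of checkpoint $k$.

The expected number of pivots ever created on level $k$ is $2^{k/2}\sum_{i\le m}1/(n+i)\le2^{k/2}m/n$. For each of them, the construction and all later joins cost $\mathcal O(k|P_k|)$. Summing over the levels gives $\mathcal O(m\sum_k k2^{-k/2})=\mathcal O(m)$. ∎

The rest of the analysis bounds $Q_k$. Its core is the following estimate. It says that a cluster of volume $s$ is unlikely to have much more than $\sqrt s$ edges, weighted by their probabilities, to a given other cluster. The size of the other cluster does not matter.

LEMMA 3.4. *Let each edge $f$ of a multigraph be open independently with probability $p_f$. Let $A$ and $B$ be the open components of two given vertices $y$ and $z$. If $A\ne B$, let $W$ be the sum of $p_f$ over the edges between $A$ and $B$. For every integer $s\ge1$ and every $\lambda>0$,*
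$$\mathbb P[A\ne B,\ \operatorname{vol}(A)\le s,\ W\ge\lambda]\le2e^{-\lambda^2/(2s)}.$$

*Proof.* Let $\omega_f$ be $1$ if $f$ is open and $0$ otherwise. We explore $A$ in two ways.

In the first exploration we start at $y$ and repeatedly examine an unexamined edge that touches the part of $A$ found so far. We stop when no such edge is left or after $s$ edges. Let $Z_1$ be the sum of $\omega_f-p_f$ over the examined edges.

In the second exploration we first reveal $B$ and the states of all edges that touch it. Given this information, the other edges are still independent with their original probabilities. If $y\notin B$, we explore from $y$ as before, but skip the edges that touch $B$. Let $Z_2$ be the sum of $\omega_f-p_f$ over the at most $s$ edges examined from $y$. If $y\in B$, put $Z_2=0$.

Both sums are martingales of the kind described in Section 2. If $A\ne B$ and $\operatorname{vol}(A)\le s$, both explorations find all of $A$. The sums then differ exactly in the edges between $A$ and $B$, which are all closed. Hence $W=Z_2-Z_1$. So $W\ge\lambda$ implies $Z_2\ge\lambda/2$ or $-Z_1\ge\lambda/2$, and each of these has probability at most $e^{-\lambda^2/(2s)}$. ∎

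From now on the weights are $\phi$-smooth. Suppose that insertion $i$ has a victim $g\ne e_i$. Then the ends of $e_i$ lie in two different $w(g)$-components of $G_{i-1}$, and $g$ joins these components. We call them the *sides* of the insertion. For an integer $S\ge1$, the insertion is *$S$-large* if both sides have volume at least $S$ in $G_{i-1}$. Insertions without sides are not $S$-large.

LEMMA 3.5. *The expected number of $S$-large insertions is $\mathcal O(\phi\, m\,S^{-1/6})$.*

*Proof.* We may assume that $\varepsilon=S^{-1/6}\le\frac12$. Let $h_f$ be the density of $w(f)$, and let $p_f(t)=\mathbb P[w(f)<t]$. Call $f$ *typical* if $p_f(w(f))\in[\varepsilon,1-\varepsilon]$. An edge is a victim at most once, and $p_f(w(f))$ is uniform on $[0,1]$. So victims that are not typical contribute at most $2\varepsilon m$ in expectation.

For an edge $f$ of $G_{i-1}$, let $\mathcal E_{i,f}(t)$ be the event that

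- $w(e_i)<t$,
- the ends of $e_i$ lie in different $t$-components of $G_{i-1}$, both of volume at least $S$, and
- $f$ joins these two components.

This event forces $w(f)\ge t$ and does not otherwise depend on $w(f)$. If $f$ is the victim of an $S$-large insertion $i$, then $\mathcal E_{i,f}(w(f))$ holds. Conditioning on $w(f)=t$, the probability that $f$ is typical and is such a victim is at most
$$\int_{\{t\,:\,\varepsilon\le p_f(t)\le1-\varepsilon\}}h_f(t)\,\frac{\mathbb P[\mathcal E_{i,f}(t)]}{1-p_f(t)}\,dt\ \le\ \frac{2\phi}{\varepsilon}\int_0^1p_f(t)\,\mathbb P[\mathcal E_{i,f}(t)]\,dt .\tag{1}$$
Here we used that $p(1-p)\ge\varepsilon/2$ for $p\in[\varepsilon,1-\varepsilon]$. We will show for each fixed $t$ that
$$\sum_i\sum_f p_f(t)\,\mathbb P[\mathcal E_{i,f}(t)]=\mathcal O(mS^{-1/3}).\tag{2}$$
Together with (1), this gives the bound $2\varepsilon m+\mathcal O(\phi mS^{-1/3}/\varepsilon)$, as claimed.

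Fix $t$. Call $i$ a *merger* if $w(e_i)<t$ and $e_i$ joins two different $t$-components of $G_{i-1}$. Let $s_i$ be the smaller of their volumes. Let $W_i$ be the sum of $p_f(t)$ over the edges of $G_{i-1}$ between them, so that $W_i\le s_i$. The left side of (2) is the expectation of $\sum W_i$, taken over the mergers with $s_i\ge S$.

First consider the mergers with $W_i>s_i^{2/3}$. The graph $G_{i-1}$ and the ends of $e_i$ are fixed in advance. So Lemma 3.4 applies, with the edges lighter than $t$ as the open ones and with either end of $e_i$ as $y$. It shows that $i$ is a merger with $s_i=s$ and $W_i>s^{2/3}$ with probability at most $4e^{-s^{1/3}/2}$. These mergers contribute at most
$$m\sum_{s\ge S}4s\,e^{-s^{1/3}/2}=\mathcal O(mS^{-1/3}).$$

For the remaining mergers we use that, for any weights and any $s\ge1$, at most $2m/s$ mergers have $s_i\ge s$. To see this, call a vertex set *heavy* if its degrees in $G_m$ sum to at least $s$. A set of volume at least $s$ is heavy. A new heavy $t$-component arises either as a single vertex at the start, or as the union of two components that are not heavy. The sets arising in this way are disjoint, so there are at most $2m/s$ of them. Every merger with $s_i\ge s$ reduces the number of heavy components by one, which proves the count.

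Grouping by $2^jS\le s_i<2^{j+1}S$, the remaining mergers contribute at most
$$\sum_{j\ge0}\frac{2m}{2^jS}\,(2^{j+1}S)^{2/3}=\mathcal O(mS^{-1/3}).$$
This proves (2). ∎

A filter test can recognize the victim only if some pivot separates it from the rest of its cycle. The next two lemmas show that there is usually room for such a pivot, and that many edges could supply it.

LEMMA 3.6. *For $\delta>0$, the probability that insertion $i$ has a victim, is not $S$-large, and has margin at most $\delta$ is at most $(2S+1)\phi\delta$.*

*Proof.* For an edge $f$ of $G_i$, let $\beta(f)$ be the minimum, over the paths in $G_i-f$ between the ends of $f$, of the largest weight on the path. If $f$ is the victim, then $F_i$ is also the MSF of $G_i-f$, so the margin is $w(f)-\beta(f)$. Since $\beta(f)$ does not depend on $w(f)$, given all other weights we have $0<w(f)-\beta(f)\le\delta$ with probability at most $\phi\delta$.

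Call an edge $f$ of $G_{i-1}$ a *candidate* if some change of $w(f)$ alone makes $f$ the victim of insertion $i$, with a side of volume less than $S$. Being a candidate does not depend on $w(f)$ either. The victim in the lemma is $e_i$ or a candidate. So it suffices to show that there are always at most $2S$ candidates.

For an end $y$ of $e_i$, list the vertices in the order in which the Jarník–Prim algorithm, started at $y$, reaches them in $G_{i-1}$. Every $t$-component containing $y$ is a prefix of this list. Let $X_y$ be the longest prefix of volume less than $S$.

Let $f$ be a candidate whose small side contains $y$. For the changed weight, this side is a prefix of volume less than $S$ that $f$ touches. Up to and including the first end of $f$, the list does not depend on $w(f)$. Hence $f$ touches $X_y$ for the actual weight as well. Fewer than $S$ edges do so for each of the two choices of $y$. ∎

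Call $e_j$ *$(D,\delta)$-supported* if at least $D$ of the edges $e_1,\dots,e_{j-1}$ have their weight in the interval $(w(e_j)-\delta,\,w(e_j))$.

LEMMA 3.7. *Let $D$ and $L=1/\delta$ be positive integers. The expected number of edges that are not $(D,\delta)$-supported is at most $\phi\delta m+D/\delta^2$.*

*Proof.* Divide $[0,1]$ into $L^2$ cells of equal length. A cell is *full* if it contains at least $D$ of the weights inserted so far. A full cell is *leading* if none of the $L-1$ cells immediately below it is full. An edge whose weight falls into a full cell that is not leading is supported.

At most $DL^2$ edges fall into a cell that is not yet full. At any time there are at most $L$ leading cells, and their total length is at most $\delta$. So each edge falls into a leading cell with probability at most $\phi\delta$. ∎

THEOREM 3.1. *Given an arbitrary sequence of $m$ insertions on $n$ vertices that is fixed in advance, and $\phi$-smooth weights, Filter-Stitch reports all victims online, in space $\mathcal O(n)$ and expected time*
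$$\mathcal O\bigl(n+m(\alpha(n)+\log\phi)\bigr).$$
*For random edge weights this is $\mathcal O(n+m\,\alpha(n))$. For arbitrary weights fixed in advance, the expected time is $\mathcal O(n+m\log n)$.*

*Proof.* The last claim follows from Lemma 3.3, since $Q_k\le m$ and the levels sum to at most $2\log n$. For the main claim we show that
$$\mathbb E[Q_k]=\mathcal O(\phi N\,2^{-k/96}).\tag{3}$$

Fix a level $k$ and put
$$S=2^{k/16},\qquad\delta=2^{-k/8},\qquad D=\lceil\delta^3N\rceil .$$
Since $2^k\le n$, we have $D\le2\delta^3N$. We sort the insertions that pass checkpoint $k$ into four classes. Note that at the checkpoint, $u$ and $v$ are $k$-portals. They have been reached from the two ends of $e_i$ along edges of $T_{i-1}$ of weight at most $w(c)$.

*Class 1: there is no victim.* Then $e_i$ joins two components that both contain a portal. This happens at most $|P_k|\le n2^{-k}$ times.

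*Class 2: the insertion is $S$-large.* By Lemma 3.5, the expected number of these is $\mathcal O(\phi m2^{-k/96})$.

*Class 3: there is a victim $g$, the insertion is not $S$-large, and $c\ne g$ at the checkpoint.* Since $c$ only gets heavier and ends up as $g$, we have $g\ne e_i$ and $w(c)<w(g)$. So one side contains $u$ and the other contains $v$. One of the sides has volume less than $S$, and hence at most $S$ vertices. The sides do not depend on the numbering, so this side contains a portal with probability at most $S2^{-k}$.

*Class 4: there is a victim $g$, the insertion is not $S$-large, and $c=g$ at the checkpoint.* Let $b$ be the second largest weight on the cycle. If level $k$ has a pivot in $(b,w(g)]$, then the pivot $\theta$ chosen by `filter` lies in this interval, and the ends of $g$ are $\theta$-connected in $G_i$. By the proof of Lemma 3.1, the test then succeeds unless a climb is cut off. So one of the following has happened.

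- A climb needs more than $2k$ steps. At the checkpoint, the pointers outside $P_k$ are already those of $T_i$, and the ends of $g$ do not depend on the numbering. By Lemma 3.2 and Markov's inequality, the probability is at most $2\cdot2^{-k}$.
- The margin is at most $\delta$. By Lemma 3.6, the probability is at most $(2S+1)\phi\delta=\mathcal O(\phi2^{-k/16})$.
- The edge $g$ is not $(D,\delta)$-supported. Every edge is a victim at most once. By Lemma 3.7, this accounts for at most $\phi\delta m+2\delta N$ insertions in expectation.
- At least $D$ edges of $G_{i-1}$ have their weight in $(b,w(g))$, but none of them is in a slot of level $k$. The sample is uniform and independent of the weights. So the probability is at most $(1-D/N)^{2^{k/2}}\le e^{-1/\delta}\le\delta$.

Adding up proves (3).

Now let $k_0=192\log(2\phi)$. The levels below $k_0$ sum to at most $2k_0$, so they contribute $\mathcal O(mk_0)$ to the bound of Lemma 3.3. For $k\ge k_0$, (3) gives $\mathbb E[Q_k]=\mathcal O(N2^{-k/192})$, so these levels contribute $\mathcal O(N)$. As $a=\mathcal O(\alpha(n))$, the theorem follows. ∎

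**3.3 Queries and Unweighted Graphs.** The reported victims allow us to update the edge list of the MSF in constant additional time per insertion, for example by storing a list position with each label. One more union-find structure answers connectivity queries in amortized time $\mathcal O(\alpha(n))$.

By Lemma 3.1(a), the heaviest edge on the MSF path between two vertices is the heaviest label on their path in $T$. By Lemma 3.2 we can find it in expected time $\mathcal O(\log n)$, provided that the query does not depend on the numbering.

For unweighted graphs the algorithm can draw the weights itself. We then maintain a spanning forest whose distribution depends only on the current graph, and not on the order of the insertions. For every sequence fixed in advance, this takes expected time $\mathcal O(n+m\,\alpha(n))$.

## 4 Lower Bounds

We now show that two features of Theorem 3.1 cannot be avoided. Both proofs adapt the reduction from sorting given by Bicsi and Budău [4].

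THEOREM 4.1. *Consider a possibly randomized online algorithm that is always correct and learns about the weights only by comparing them. In particular, it is not told their distributions.*

(a) *For $3\le\phi\le n$ there is a fixed sequence of at most $2n$ insertions with $\phi$-smooth weights on which it makes $\Omega(n\log\phi)$ comparisons in expectation.*

(b) *If the ends of an edge may depend on earlier outputs, then fewer than $3n$ insertions with independent uniform weights force $\Omega(n\log n)$ comparisons in expectation.*

*Proof.* Suppose that a tree of the MSF is a path. To *close* it means to insert an edge between its two ends. The victim is the heaviest among the new edge and all edges of the path. What remains is again a path, and its ends are those of the victim.

We will insert fixed paths and then close them repeatedly. The ends of every inserted edge are thus determined by earlier outputs. Once the random bits are fixed, the whole run is a binary decision tree. Hence the expected number of comparisons is at least the entropy of the output.

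(a) Let $q=\lfloor\phi\rfloor-1$. Divide $[0,1]$ into $q+1$ bands of equal length, numbered $0,\dots,q$ from below. Insert $\lfloor n/(q+1)\rfloor$ disjoint paths with $q$ edges each. On each path, assign the bands $1,\dots,q$ to the edges by an independent random permutation. Close each path $q$ times, using edges from band $0$. Every weight is uniform in its band.

The original edges of each path are dropped in decreasing order of their bands. So the output has entropy $\lfloor n/(q+1)\rfloor\log q!=\Omega(n\log\phi)$. For fixed permutations, the insertion sequence is fixed and the weights are $\phi$-smooth. Some choice of the permutations is at least as expensive as the average.

(b) Insert a path with $n-1$ edges and close it $2n$ times. The final tree consists of the $n-1$ lightest of all $3n-1$ edges. Let $J$ be the set of original edges that are dropped. Each original edge lies in $J$ with probability at least $2/3$, so $|J|\ge(n-1)/3$ with probability at least $1/2$.

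The edges of $J$ are dropped in decreasing order of weight. Given $J$, this order is uniformly random. So the entropy of the output is at least $\mathbb E[\log|J|!]=\Omega(n\log n)$. ∎

The term $\alpha(n)$ in Theorem 3.1 comes from union-find. For that problem, inverse-Ackermann time is optimal in the cell probe model [6]. We do not prove a corresponding lower bound for reporting victims alone.

## 5 Conclusions

Filtering at pivots remains effective when the edges cannot be processed from light to heavy. On every insertion sequence fixed in advance, random weights reduce the expected amortized cost of maintaining an MSF from $\mathcal O(\log n)$ to $\mathcal O(\alpha(n))$. For weights of density at most $\phi\le n$, the additional cost is $\mathcal O(\log\phi)$, and no comparison based algorithm can do better in general. The reason is Lemma 3.5: however the graph is built, few insertions replace an edge between two large clusters.

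The constants in our analysis are large, and we have not implemented the algorithm. Experiments would have to show how many levels are useful in practice. Deletions are not covered. It would be interesting to know whether sublogarithmic time is also possible on every graph when the weight of a random edge is redrawn in each step.

## References

[1] M. Aizenman, H. Kesten, and C. M. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Communications in Mathematical Physics*, 111:505–531, 1987.

[2] D. Alberts and M. R. Henzinger. Average-case analysis of dynamic graph algorithms. *Algorithmica*, 20:31–60, 1998.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

[4] L. Bicsi and A. Budău. Incremental minimum spanning trees on a napkin. arXiv:2611.05713, 2026.

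[5] X. Ding, Y. Gu, and Y. Sun. New algorithms for incremental minimum spanning trees and temporal graph applications. arXiv:2504.04619, 2025.

[6] M. L. Fredman and M. E. Saks. The cell probe complexity of dynamic data structures. In *21st ACM Symposium on Theory of Computing*, pages 345–354, 1989.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] T. Hutchcroft. Locality of the critical probability for transitive graphs of exponential growth. *Annals of Probability*, 48(3):1352–1371, 2020.

[9] D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42:321–328, 1995.

[10] S. Khanna, A. Putterman, and J. Song. Work on deterministic linear-time minimum spanning trees, 2026. Cited here as described in [16].

[11] V. Osipov, P. Sanders, and J. Singler. The Filter-Kruskal minimum spanning tree algorithm. In *11th Workshop on Algorithm Engineering and Experiments*, pages 52–61. SIAM, 2009.

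[12] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

[13] D. Smirnov and D. Morozov. Triplet merge trees. In *Topological Methods in Data Analysis and Visualization V*. Springer, 2020.

[14] R. E. Tarjan. Efficiency of a good but not linear set union algorithm. *Journal of the ACM*, 22(2):215–225, 1975.

[15] J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11(1):37–57, 1985.

[16] R. B. Zadeh. Lowerbound for minimum spanning tree. arXiv:2611.40522, 2026.
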